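\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Nash equilibria of the pay-as-bid auction with Lipschitz supply functions,
convex costs and arbitrary non-increasing demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ asymmetric firms that compete in a pay-as-bid auction by submitting
supply functions with prescribed Lipschitz constants. Vanelli, Como and Fagnani proved
that a pure Nash equilibrium exists for affine demand and quadratic costs, and later for
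smooth concave demand and smooth convex costs. We show that the shape of the demand is
irrelevant. If costs are non-decreasing and convex, an equilibrium in piecewise affine
supply functions exists for every non-increasing demand on a bounded price interval,
taken left-continuous at its jumps. The condition on costs is sharp: every continuous,
non-decreasing, non-convex cost function leads to non-existence against suitable rivals
with quadratic costs, under a suitable affine demand, for all large Lipschitz constants.
For convex costs with equal marginal costs at zero, we also extend uniqueness up to the
clearing price from affine demand to every strictly decreasing differentiable demand
that vanishes at the highest price and has a convex reciprocal.
\end{abstract}

\section{Introduction}

Balancing and ancillary service markets for electricity often pay each accepted offer
its own price, rather than a uniform one \citep{fabra}. Since producers bid whole curves,
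the natural framework is the supply function model of \citet{sfe}, brought to electricity
markets by \citet{green}. Under the pay-as-bid rule, existence of pure equilibria in this
model is delicate; see \citet{holmberg} and \citet{genc} for uncertain or time-varying
demand.

For deterministic demand, \citet{vcf23} observed that best responses generally do not
exist among continuous supply functions, and proposed to bound the slope of the bids by
a constant $K$. Their main theorem states that, with affine demand and quadratic costs,
there is then an equilibrium in which each firm $i$ bids a function $K[p-p_i]_+$. To our
knowledge, the strongest results on this game are those of \citet{vcf25}. They obtain
existence when the demand is strictly decreasing and concave, the costs are convex, and
all these functions are twice continuously differentiable. For affine demand, they also
prove uniqueness up to the clearing price when the marginal costs at zero coincide, and
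convergence to perfect competition as $K\to\infty$ when the costs are quadratic.

These existence results rest on quasi-concavity of the utilities in the parameters $p_i$.
Concavity of the demand excludes, for instance, the step curves obtained by adding up the
bids of finitely many buyers, and for such curves quasi-concavity does fail. So does the
monotonicity of best responses required by the existence theorems of \citet{dubey} and
\citet{jensen} for aggregative games. The Cournot model suggests that some condition on
the demand should be unavoidable. There, a general demand can be allowed if the firms have
identical convex costs \citep{mcmanus,roberts}, but two non-identical firms with constant
marginal costs may have no equilibrium \citep{novshek}.

We prove that the pay-as-bid auction needs no such condition. With non-decreasing convex
costs, an equilibrium of the form found by \citet{vcf23} exists for every non-increasing,
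left-continuous demand (Theorem~\ref{th:main}). The costs may be non-smooth, and both
costs and Lipschitz constants may differ among firms. No further continuous
non-decreasing cost function can be added to the convex ones (Theorem~\ref{th:sharp}).
The curvature of the demand does enter our uniqueness result (Theorem~\ref{th:unique}),
which applies to every demand admitted by \citet{vcf25}, and not only to affine ones.

The existence proof combines the first-order conditions of all firms into one scalar
differential equation, and finds the equilibrium where a solution of this equation touches
the demand curve from above. Some ingredients are borrowed. The reduction to piecewise
affine bids is due to \citet{vcf23,vcf25}. Expressing each player's action as a function
of an aggregate is a classical device \citep{novshek,cornes}, and \citet{martimort}
obtain equilibria of certain quasi-linear aggregate games from a single maximization
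problem. The passage from first-order conditions and monotonicity to global optimality
follows the usual single-crossing pattern of incentive theory. Our uniqueness proof
compares market shares, in the spirit of \citet{cornes}, under a condition on the demand
that is familiar from \citet{caplin}.

Section~\ref{sec:model} defines the game. Section~\ref{sec:main} presents the existence
theorem, followed by a discussion of its assumptions in Section~\ref{ss:assumptions} and
of uniqueness in Section~\ref{ss:unique}. Section~\ref{sec:conclusion} lists some open
questions. The proofs are in the appendices.

\section{Model}\label{sec:model}

We write $\R_+=[0,\infty)$ and $[x]_+=\max\{x,0\}$. All equilibria are in pure
strategies.

\subsection{Problem setting}

Prices range in an interval $[0,\hat p]$ with $0<\hat p<\infty$. A market consists of:
\begin{itemize}
\item[-] a set $\N=\{1,\dots,n\}$ of firms, where firm $i$ has a continuous
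non-decreasing \emph{cost function} $C_i:\R_+\to\R$ and a Lipschitz constant $K_i>0$;
\item[-] a non-increasing, left-continuous \emph{demand function} $D:[0,\hat p]\to\R_+$.
\end{itemize}
These assumptions are in force throughout. Left-continuity only fixes the value of $D$ at
its jumps. We allow $D(\hat p)>0$, in which case $\hat p$ is a price cap. We put
$\bar K=\sum_iK_i$.

Firm $i$ bids a supply function $S_i$ in $\A_{K_i}$, where
\[
\A_K=\{S:[0,\hat p]\to\R_+ \;:\; S(0)=0,\ S\text{ non-decreasing and $K$-Lipschitz}\}.
\]
The \emph{clearing price} of a configuration $\bS=(S_1,\dots,S_n)$ is
\begin{equation}\label{eq:price}
p^*=\max\Big\{p\in[0,\hat p]\;:\;\sum_iS_i(p)\le D(p)\Big\},
\end{equation}
and firm $i$ sells $q_i^*=S_i(p^*)$. The set in \eqref{eq:price} is a closed interval
containing $0$, so $p^*$ is well defined. If $D$ is continuous and strictly decreasing
with $D(\hat p)=0$, then $p^*$ is the only solution of $\sum_iS_i(p)=D(p)$, which is the
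definition used by \citet{vcf23,vcf25}.

\subsection{Pay-as-bid auction game}

In the \emph{pay-as-bid (PAB) auction game}, the utility of firm $i$ is
\[
u_i(S_i,S_{-i})=p^*S_i(p^*)-\int_0^{p^*}S_i(p)\dd p-C_i(S_i(p^*)),
\]
where $S_{-i}=(S_j)_{j\ne i}$. A configuration is a \emph{Nash equilibrium} if each $S_i$
maximizes $u_i(\cdot,S_{-i})$ over $\A_{K_i}$.

It is convenient to think of a firm as choosing a price and a quantity below its residual
demand curve. Define
\begin{gather*}
G_i(q)=C_i(q)+\frac{q^2}{2K_i},\qquad \pi_i(p,q)=pq-G_i(q),\\
\Omega_i(S_{-i})=\Big\{(p,q)\in[0,\hat p]\times\R_+\;:\;q+\sum_{j\ne i}S_j(p)\le D(p)\Big\}.
\end{gather*}
The next statement adapts Lemma~1 of \citet{vcf25} to our setting.

\begin{prop}\label{pr:reduction}
A configuration $\bS$ is a Nash equilibrium if and only if, for every $i$ in $\N$,
\begin{itemize}
\item[(a)] $S_i(p)=[q_i^*-K_i(p^*-p)]_+$ for all $p$ in $[0,p^*]$;
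\item[(b)] $\pi_i(p,q)\le\pi_i(p^*,q_i^*)$ for all $(p,q)$ in $\Omega_i(S_{-i})$.
\end{itemize}
\end{prop}
\begin{proof} See Appendix~\ref{app:reduction}. \end{proof}

\section{Main result}\label{sec:main}

When $C_i$ is convex, we denote by $m_i\ge0$ its right derivative at $0$. We call a
configuration \emph{prudent} if $S_i(p)=0$ whenever $p\le m_i$, so that no firm offers
anything at a price below its lowest marginal cost.

\begin{thm}\label{th:main}
Let the costs $C_1,\dots,C_n$ be non-decreasing and convex. Then, for every
non-increasing left-continuous demand $D:[0,\hat p]\to\R_+$ and all $K_1,\dots,K_n>0$,
the PAB auction game has a prudent Nash equilibrium of the form
\begin{equation}\label{eq:ramp}
S_i^*(p)=K_i[p-p_i]_+,\qquad p_i\in[0,\hat p],\quad i\in\N.
\end{equation}
\end{thm}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The theorem contains the existence results of \citet{vcf23,vcf25}. It also covers convex
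and S-shaped demand, step demand, inelastic demand with a price cap, and piecewise linear
costs.

\begin{rem}
The idea of the proof is easiest to see when the data are smooth and all firms sell. Let
$H$ be the slope of total supply minus demand at the clearing price $p$. The residual
demand of firm $i$ has slope $-(H-K_i)$, so its first-order condition is
\[
q_i=(H-K_i)\big(p-G_i'(q_i)\big).
\]
Given a point $(p,Q)$, these conditions and $\sum_iq_i=Q$ determine $H$, and hence the
slope $\bar K-H$ that a demand curve through $(p,Q)$ must have for the point to be
stationary. This defines a field of directions that does not depend on $D$.

Take the lowest integral curve $\Lambda$ lying above $D$, and choose the bids that
correspond to a point of contact. By convexity of the costs, each $q_j$ grows along
$\Lambda$ at rate at most $K_j$, that is, no faster than the bid of firm $j$. Hence, if
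the demand were $\Lambda$, firm $i$ would be left with at most its stationary quantity at
higher prices, and at least that quantity at lower prices. Its profit would therefore
peak at the point of contact. Replacing $\Lambda$ by $D\le\Lambda$ only removes
deviations. The full proof must also handle firms that enter as the price rises, kinks of
the costs, and jumps of the demand.
\end{rem}

\subsection{Example and discussion on the assumptions}\label{ss:assumptions}

The following market, covered by Theorem~\ref{th:main}, has neither quasi-concave
utilities nor monotone best responses.

\begin{exa}
Let $n=2$, $K_1=K_2=1$, $C_1=C_2=0$ and $\hat p=6$, with $D=4$ on $[0,3]$ and $D=3$ on
$(3,6]$. For bids of the form \eqref{eq:ramp}, we have $u_1=\frac12[(p^*)^2-p_1^2]_+$.
Write $v=p_1+p_2$. As long as $p_1,p_2\le p^*$, the clearing price is $(v+4)/2$ for
$v\le2$, it is $3$ for $2\le v\le3$, and it is $(v+3)/2$ for $3\le v\le9$.

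Against $p_2=2$, the choices $p_1=0,\,1,\,5/3$ give the utilities $9/2,\,4,\,25/6$. Thus
$u_1$ is not quasi-concave in $p_1$. The unique optimal values of $p_1$ against
$p_2=1,2,3$ are $1,0,2$, so the best response is not monotone in either direction. The
pair $p_1=p_2=1$ is an equilibrium.
\end{exa}

We now turn to the costs. Whatever the demand and the costs, firms are almost price takers
in equilibrium when the Lipschitz constants are large.

\begin{prop}\label{pr:taking}
Let $K_i\ge K>0$ for all $i$, and consider a Nash equilibrium with total quantity
$Q=\sum_jq_j^*$. Then, for all $i$ in $\N$ and $q$ in $[0,Q]$,
\[
p^*q-C_i(q)\le p^*q_i^*-C_i(q_i^*)+\frac{3Q^2}{2K}.
\]
\end{prop}
\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

A price taker with a non-convex cost skips some quantities. This leads to a converse of
Theorem~\ref{th:main}, in which all the data except one cost function belong to the class
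of \citet{vcf23}.

\begin{thm}\label{th:sharp}
Let $n\ge2$, and let $C_1$ be continuous, non-decreasing and not convex. Then there are
$\alpha,M,\gamma_0,K_0>0$ such that the PAB auction game with
\[
C_2(q)=\dots=C_n(q)=\alpha q^2,\qquad D(p)=M-\gamma p,\qquad \hat p=M/\gamma,\qquad
K_1=\dots=K_n=K
\]
has no Nash equilibrium whenever $0<\gamma\le\gamma_0$ and $K\ge K_0$.
\end{thm}
\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

Consider a class of continuous non-decreasing cost functions that contains the quadratic
ones. By Theorems~\ref{th:main} and~\ref{th:sharp}, it guarantees an equilibrium for all
demands and all Lipschitz constants if and only if all its members are convex.

\subsection{Discussion on uniqueness}\label{ss:unique}

Bids can be modified well above the clearing price without affecting incentives. As in
\citet{vcf25}, we therefore ask for uniqueness only up to that price.

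\begin{thm}\label{th:unique}
Let the costs be non-decreasing and convex. Let $D$ be continuous and strictly decreasing
with $D(\hat p)=0$, and assume that on $(0,\hat p)$ it is differentiable and $1/D$ is
convex. Then:
\begin{itemize}
\item[(i)] all prudent Nash equilibria have the same clearing price $\bar p$, and no Nash
equilibrium has a higher one;
\item[(ii)] if $m_1=\dots=m_n$, or if $\bar p>\max_im_i$, then all Nash equilibria have
clearing price $\bar p$ and coincide on $[0,\bar p]$.
\end{itemize}
\end{thm}
\begin{proof} See Appendix~\ref{app:unique}. \end{proof}

The reciprocal of a positive concave or log-concave function is convex. Part (ii) thus
extends the uniqueness theorem of \citet{vcf25} from affine demand to their whole class of
demands and beyond. Some condition on the $m_i$ is needed, because a firm that sells
nothing can hold the price down by bidding below cost.

\begin{exa}
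Let $n=2$, $K_1=K_2=1$, $D(p)=1-p$ on $[0,1]$, $C_1=0$ and $C_2(q)=q$. For $z$ in
$[3/5,2/3]$, the bids $S_1(p)=[p-2z+1]_+$ and $S_2(p)=[p-z]_+$ clear at $z$. Firm~2 sells
nothing and cannot make a profit. The best profit of firm~1 from selling $q$ is the
concave function $q\min\{1-q,(1+z-q)/2\}-q^2/2$. At $q=1-z$, its left derivative is
$(5z-3)/2\ge0$ and its right derivative is $3z-2\le0$. By
Proposition~\ref{pr:reduction}, every such $z$ is an equilibrium price.
\end{exa}

\section{Conclusion}\label{sec:conclusion}

In the pay-as-bid auction with Lipschitz supply functions, non-decreasing convex costs
guarantee a pure equilibrium for every non-increasing left-continuous demand, and no
larger class of continuous non-decreasing costs does so for all Lipschitz constants. We
needed a curvature condition on the demand only for uniqueness.

Our construction selects an equilibrium through a global comparison, and it does not tell
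whether firms that adjust their bids over time would reach it. It also relies on the
demand being known. Under uncertain demand, optimal bids need not have the form
\eqref{eq:ramp}, and we leave that case open.

\appendix

\section{Proof of Proposition~\ref{pr:reduction}}\label{app:reduction}

In any configuration, the Lipschitz condition gives $q_i^*\le K_ip^*$ and
$S_i(p)\ge[q_i^*-K_i(p^*-p)]_+$ on $[0,p^*]$. The integral of this lower bound is
$(q_i^*)^2/(2K_i)$. Since $(p^*,q_i^*)$ lies in $\Omega_i(S_{-i})$, we get
\begin{equation}\label{eq:chain}
u_i(S_i,S_{-i})\le\pi_i(p^*,q_i^*)\le\sup_{\Omega_i(S_{-i})}\pi_i .
\end{equation}
The first inequality is an equality exactly when (a) holds, and the second exactly when
(b) holds. It remains to show that the last term is the supremum of $u_i(\cdot,S_{-i})$
over $\A_{K_i}$.

It is an upper bound by \eqref{eq:chain}. Conversely, let $(p,q)$ be in
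$\Omega_i(S_{-i})$. As $C_i$ is non-decreasing, $\pi_i(p,\cdot)$ is decreasing on
$[K_ip,\infty)$, so we may assume that $q\le K_ip$. The bid
$t\mapsto\min\{q,[q-K_i(p-t)]_+\}$ then belongs to $\A_{K_i}$. It leads to a clearing
price of at least $p$, so it sells $q$ and earns exactly $\pi_i(p,q)$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

In this appendix the costs are convex. Let $G_i^+$ and $G_i^-$ be the right and left
derivatives of $G_i$. Then $G_i^+(0)=m_i$, the function $G_i$ is Lipschitz on bounded
subsets of $\R_+$, and
\begin{equation}\label{eq:strong}
G_i^-(q')-G_i^+(q)\ge\frac{q'-q}{K_i},\qquad 0\le q<q'.
\end{equation}

\subsection{Stationary quantities}

For $p,h\ge0$, let $s_i(p,h)$ be the unique maximizer over $q\ge0$ of the strictly concave
function $h\,\pi_i(p,q)-q^2/2$. It is the quantity that satisfies the first-order
condition of firm $i$ at price $p$ when the residual demand has slope $-h$. The signs of
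the one-sided derivatives of this function give
\begin{align}
q\le s_i(p,h)&\iff q\le h\big(p-G_i^-(q)\big)&&(q>0),\label{eq:below}\\
q\ge s_i(p,h)&\iff q\ge h\big(p-G_i^+(q)\big)&&(q\ge0).\label{eq:above}
\end{align}

\begin{lem}\label{le:s}
The function $s_i$ is continuous and non-decreasing in each variable. It is positive if
and only if $h>0$ and $p>m_i$. Moreover,
\[
s_i(p,h)\le K_i[p-m_i]_+,\qquad s_i(p',h)-s_i(p,h)\le K_i(p'-p)\quad\text{for }p\le p',
\]
and $\pi_i(p,\cdot)$ is non-decreasing on $[0,s_i(p,h)]$.
\end{lem}

\begin{proof}
Suppose that $q=s_i(p,h)>0$. By \eqref{eq:below} and \eqref{eq:strong}, we have $h>0$ and
$p>G_i^-(q)\ge m_i+q/K_i$. This proves the first bound and, by concavity of
$\pi_i(p,\cdot)$, the last claim. It also shows that the right-hand inequality in
\eqref{eq:below} persists when $p$ or $h$ increases, which gives monotonicity. If $h>0$
and $p>m_i$, then \eqref{eq:above} with $q=0$ gives $s_i(p,h)>0$. Continuity holds because
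$s_i$ is the unique and locally bounded maximizer of a jointly continuous function.

Finally, let $q=s_i(p,h)<q'=s_i(p',h)$. Then $h>0$, and
\eqref{eq:below}--\eqref{eq:above} give $p'\ge G_i^-(q')+q'/h$ and $p\le G_i^+(q)+q/h$.
By \eqref{eq:strong}, $p'-p\ge(q'-q)/K_i$.
\end{proof}

\subsection{The touching construction}

The following lemma is the core of the proof. It produces an equilibrium for a Lipschitz
demand $E$ lowered by a small constant $\eta$.

\begin{lem}\label{le:touch}
Let $E:[0,P]\to\R_+$ be non-increasing and $L$-Lipschitz with $E(P)=0$, and let
$\varepsilon>0$. There are $z$ in $[0,P]$, $\eta$ in $[0,\varepsilon(L+\bar K)]$ and
$x_i$ in $[m_i,\max\{m_i,z\}]$ such that the functions $S_i(p)=K_i[p-x_i]_+$ satisfy
\begin{equation}\label{eq:clear}
\sum_iS_i(z)=E(z)-\eta
\end{equation}
and, for all $i$ in $\N$ and $p$ in $[0,P]$,
\begin{equation}\label{eq:opt}
\pi_i(p,q)\le\pi_i(z,S_i(z))\qquad\text{whenever}\quad
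0\le q\le\Big[E(p)-\eta-\sum_{j\ne i}S_j(p)\Big]_+ .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the differential equation.}
For $p\ge0$ and $Q$ in $\R$, let $\Theta(p,Q)$ be the real solution $H$ of
\begin{equation}\label{eq:theta}
\sum_is_i\big(p,[H-K_i]_+\big)+\varepsilon H=Q.
\end{equation}
By Lemma~\ref{le:s}, the left-hand side is continuous, increases in $H$ at rate at least
$\varepsilon$, and is non-decreasing and $\bar K$-Lipschitz in $p$. Hence $\Theta$ is well
defined, Lipschitz, non-increasing in $p$ and increasing in $Q$. Also, $\Theta(p,0)=0$.
Put $\kappa(p)=\sum_{j:\,m_j<p}K_j$ and consider
\begin{equation}\label{eq:ode}
\Lambda'(p)=-\big[\Theta(p,\Lambda(p))-\kappa(p)\big]_+,\qquad p\in[0,P].
\end{equation}
The right-hand side is globally Lipschitz in $\Lambda$, and continuous in $p$ apart from
the finitely many jumps of $\kappa$. Prescribing the value at one point therefore
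determines a unique continuous, piecewise $C^1$ solution on all of $[0,P]$. This solution
is non-increasing, and depends continuously on $\Lambda(0)$ in the uniform norm.

\medskip
\emph{Step 2: the point of contact.}
The solution $\Lambda\equiv0$ has $\min(\Lambda-E)\le0$, and the solution with
$\Lambda(P)=E(0)$ has $\min(\Lambda-E)\ge0$. So there is a solution with
$\min(\Lambda-E)=0$. Fix it, and let $z$ be the smallest point at which $\Lambda=E$.

Put $H(p)=\Theta(p,\Lambda(p))$. Since $\Lambda$ is non-negative and non-increasing, so is
$H$. In particular, $H-\kappa$ is non-increasing. We claim that
\begin{equation}\label{eq:left}
H(p)>\kappa(p)\qquad\text{for }p<z.
\end{equation}
If this failed at some $p<z$, then $\Lambda$ would be constant on $[p,P]$ by
\eqref{eq:ode}. This would give $\Lambda(p)=E(z)\le E(p)$, against the minimality of $z$.

If $z=P$, then $\Lambda(z)=0$ and $H(z)=0$. If $z<P$, the right derivative of $\Lambda$ at
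$z$ is at least $-L$, because $\Lambda\ge E$ with equality at $z$. Then \eqref{eq:ode}
gives $H(z)\le L+\bar K$. In both cases $\eta:=\varepsilon H(z)$ lies in
$[0,\varepsilon(L+\bar K)]$.

\medskip
\emph{Step 3: the bids.}
Let $h_j(p)=[H(p)-K_j]_+$ and $y_j(p)=s_j(p,h_j(p))$. By \eqref{eq:theta},
\begin{equation}\label{eq:sum}
\Lambda(p)=\sum_jy_j(p)+\varepsilon H(p).
\end{equation}
Define $x_j=\max\{m_j,z\}-y_j(z)/K_j$. As $0\le y_j(z)\le K_j[z-m_j]_+$, we have
$m_j\le x_j\le\max\{m_j,z\}$ and $S_j(z)=y_j(z)$. Evaluating \eqref{eq:sum} at $z$ gives
\eqref{eq:clear}. We next show that
\begin{equation}\label{eq:cross}
y_j\ge S_j\ \text{ on }[0,z],\qquad y_j\le S_j\ \text{ on }[z,P].
\end{equation}
If $z\le m_j$, then $S_j(p)=K_j[p-m_j]_+$ vanishes on $[0,z]$ and dominates $y_j$
everywhere, by Lemma~\ref{le:s}. If $z>m_j$, then $S_j(p)=[y_j(z)+K_j(p-z)]_+$. Since
$h_j$ is non-increasing, Lemma~\ref{le:s} gives $y_j(p')-y_j(p)\le K_j(p'-p)$ for
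$p\le p'$. Together with $y_j\ge0$, this proves \eqref{eq:cross}.

\medskip
\emph{Step 4: level and slope of the residual curve.}
Fix $i$, and let
\[
r(p)=\Lambda(p)-\eta-\sum_{j\ne i}S_j(p).
\]
This function is Lipschitz and non-increasing. By \eqref{eq:sum},
\[
r(p)-y_i(p)=\sum_{j\ne i}\big(y_j(p)-S_j(p)\big)+\varepsilon\big(H(p)-H(z)\big).
\]
So \eqref{eq:cross} and the monotonicity of $H$ give
\begin{equation}\label{eq:level}
r\ge y_i\ \text{ on }[0,z],\qquad r\le y_i\ \text{ on }[z,P].
\end{equation}
Outside a finite set of prices,
\[
-r'(p)=[H(p)-\kappa(p)]_++\sum_{j\ne i:\ x_j<p}K_j .
\]
If $p>z$, then $m_j<p$ implies $x_j<p$, so the last sum is at least $\kappa(p)-K_i$. If
$m_i<p<z$, the sum is at most $\kappa(p)-K_i$, because $x_j\ge m_j$, and the first term
equals $H(p)-\kappa(p)$ by \eqref{eq:left}. Since $-r'\ge0$, we conclude that almost
everywhere
\begin{equation}\label{eq:slope}
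-r'(p)\le h_i(p)\ \text{ if }m_i<p<z,\qquad -r'(p)\ge h_i(p)\ \text{ if }p>z.
\end{equation}

\medskip
\emph{Step 5: the profit along $r$ is largest at $z$.}
The set $\{r\ge0\}$ is an interval $[0,b]$ with $b\ge z$. On it,
$f(p)=\pi_i(p,r(p))$ is Lipschitz. Let $p$ be an interior point at which $f$ and $r$ are
differentiable, and let $\xi$ be any subgradient of $G_i$ at $r(p)$. The function
$t\mapsto G_i(r(t))-\xi r(t)$ has a minimum at $t=p$, so its derivative there is zero.
Hence
\[
f'(p)=r(p)+r'(p)(p-\xi).
\]

For $p<z$, take $\xi=G_i^+(r(p))\ge m_i$. If $p\le\xi$, then $f'(p)\ge0$, because
$r(p)\ge0\ge r'(p)$. If $p>\xi$, then \eqref{eq:slope}, followed by \eqref{eq:level} and
\eqref{eq:above}, gives
\[
f'(p)\ge r(p)-h_i(p)(p-\xi)\ge0 .
\]

For $p>z$ with $r(p)>0$, take $\xi=G_i^-(r(p))$. By \eqref{eq:level} and
\eqref{eq:below}, we have $0<r(p)\le h_i(p)(p-\xi)$. In particular $p>\xi$, and
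\eqref{eq:slope} gives
\[
f'(p)\le r(p)-h_i(p)(p-\xi)\le0 .
\]
On the interval where $r=0$, if there is one, $f$ is constant. Thus $f'\ge0$ almost
everywhere on $[0,z]$, and $f'\le0$ almost everywhere on $[z,b]$. It follows that
$f\le f(z)=\pi_i(z,S_i(z))$ on $[0,b]$.

\medskip
\emph{Step 6: points below $r$.}
Let $0\le q\le r(p)$. If $p<z$ and $q>r(z)$, then $q=r(t)$ for some $t$ in $[p,z]$, and
$\pi_i(p,q)\le f(t)\le f(z)$. Otherwise, $t=\max\{p,z\}$ satisfies $q\le r(t)\le y_i(t)$,
and the last claim of Lemma~\ref{le:s} gives
$\pi_i(p,q)\le\pi_i(t,q)\le f(t)\le f(z)$. Since $E\le\Lambda$, this proves
\eqref{eq:opt} for $q>0$. For $q=0$, we have $\pi_i(p,0)=\pi_i(z,0)\le f(z)$.
\end{proof}

\subsection{Passage to the limit}

Extend $D$ to $\R$ by the value $D(0)$ on $(-\infty,0)$ and by $0$ on $(\hat p,\infty)$.
The extension is non-increasing and left-continuous. Let $P=\hat p+1$ and, for $\delta$ in
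$(0,1)$, define
\[
E_\delta(p)=\frac1\delta\int_{p-\delta}^pD(t)\dd t,\qquad p\in[0,P].
\]
This function is non-increasing and $(D(0)/\delta)$-Lipschitz, it vanishes at $P$, and
\begin{equation}\label{eq:sandwich}
D(p)\le E_\delta(p)\le D(p-\delta).
\end{equation}
Apply Lemma~\ref{le:touch} to $E_\delta$ with $\varepsilon=\delta^2$, and denote its
output by $z^\delta,\eta^\delta,x_i^\delta,S_i^\delta$. Then
$\eta^\delta\le\delta D(0)+\delta^2\bar K$. The other parameters are bounded, so along a
sequence $\delta\to0$ we have $z^\delta\to z$ and $x_i^\delta\to x_i\ge m_i$. The
functions $S_i^\delta$ converge uniformly to $S_i^*(p)=K_i[p-x_i]_+$. On $[0,\hat p]$,
these form a prudent configuration $\bS^*$ of the form \eqref{eq:ramp}, with
$p_i=\min\{x_i,\hat p\}$. Such a configuration satisfies condition (a) of
Proposition~\ref{pr:reduction}. We verify (b).

Let $(p,q)$ be in $\Omega_i(S_{-i}^*)$, and let $0<\tau<1$. By \eqref{eq:sandwich}, for
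all small $\delta$ in the sequence,
\[
\tau q\le\Big[E_\delta(p)-\eta^\delta-\sum_{j\ne i}S_j^\delta(p)\Big]_+ .
\]
Apply \eqref{eq:opt} to $(p,\tau q)$, let $\delta\to0$, and then let $\tau\to1$. This gives
\[
\pi_i(p,q)\le\pi_i(z,S_i^*(z)).
\]

It remains to show that the right-hand side equals $\pi_i(p^*,q_i^*)$, where $p^*$ is the
clearing price of $\bS^*$. Put $Q=\sum_jS_j^*(z)$. By \eqref{eq:clear},
$Q=\lim E_\delta(z^\delta)$. So \eqref{eq:sandwich} and left-continuity give
\begin{equation}\label{eq:graph}
D(p)\le Q\le D(z)\qquad\text{for all }p>z.
\end{equation}
If $Q>0$, then $D(z)>0$, so $z\le\hat p$. Total supply is strictly increasing to the right
of $z$, and \eqref{eq:graph} gives $p^*=z$. If $Q=0$, total supply vanishes at prices up
to $z$, and demand vanishes at prices above $z$. Then nothing is sold at $p^*$, and
$\pi_i(p^*,q_i^*)=-C_i(0)=\pi_i(z,S_i^*(z))$. In both cases (b) holds, and $\bS^*$ is a
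Nash equilibrium. \qed

\section{Proofs of Proposition~\ref{pr:taking} and Theorem~\ref{th:sharp}}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{pr:taking}]
Let $p=[p^*-Q/K]_+$. By Proposition~\ref{pr:reduction}(a), all bids vanish at $p$. Since
$D(p)\ge D(p^*)\ge Q\ge q$, the point $(p,q)$ lies in $\Omega_i(S_{-i})$. Condition (b)
then gives
\[
p^*q-\frac{Q^2}{K}-\frac{Q^2}{2K}-C_i(q)\le\pi_i(p,q)\le\pi_i(p^*,q_i^*)
\le p^*q_i^*-C_i(q_i^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Choose $M>0$ such that $C_1$ is not convex on $[0,M]$, and let $\check C$ be the convex
envelope of $C_1$ on this interval. It is continuous and agrees with $C_1$ at $0$ and $M$.
Let $(a,b)$ be a component of the non-empty open set $\{\check C<C_1\}$. On $[a,b]$ the
envelope is affine, with some slope $\lambda$. Hence $\lambda q-C_1(q)$ attains its
maximum over $[0,M]$ at $a$ and at $b$, and at no point between them. We have
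$\lambda>0$, since otherwise the non-decreasing function $C_1$ would be constant on
$[a,b]$ and equal to $\check C$ there. Set
\[
\mu=\frac{a+b}2,\qquad \alpha=\frac{(n-1)\lambda}{2(M-\mu)} .
\]

Suppose that no $\gamma_0$ and $K_0$ have the required property. Then there are sequences
$\gamma^{(k)}\to0$ and $K^{(k)}\to\infty$ for which the game has an equilibrium. Denote
its price by $p^{(k)}$ and its quantities by $q_i^{(k)}$. Their sum is
$Q^{(k)}=M-\gamma^{(k)}p^{(k)}$.

We first show that the prices are bounded. Some firm sells at most $Q^{(k)}/2$.
Proposition~\ref{pr:taking} for this firm, with $q=Q^{(k)}$, gives $p^{(k)}Q^{(k)}\le B$
for a constant $B$ independent of $k$. In particular, firm~2 earns at most $B$. If
$Q^{(k)}<M/2$, then $p^{(k)}>M/(2\gamma^{(k)})$. At the lower price $M/(4\gamma^{(k)})$,
the demand is $3M/4$ and the rivals of firm~2 supply less than $M/2$. So the point
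$(M/(4\gamma^{(k)}),M/4)$ lies in $\Omega_2$. The value of $\pi_2$ at this point tends to
infinity with $k$, which contradicts Proposition~\ref{pr:reduction} for large $k$. Hence
eventually $Q^{(k)}\ge M/2$ and $p^{(k)}\le2B/M$. It follows that $Q^{(k)}\to M$.

Along a subsequence, $p^{(k)}\to p$ and $q_i^{(k)}\to q_i$, with $\sum_iq_i=M$. By
Proposition~\ref{pr:taking} and continuity of the costs, each $q_i$ maximizes $pq-C_i(q)$
over $[0,M]$. For $j\ge2$, this means that $q_j=\min\{M,p/(2\alpha)\}$. Note that
$(n-1)\lambda/(2\alpha)=M-\mu$. For firm~1, adding the optimality inequalities at the
prices $p$ and $\lambda$ gives
\[
(p-\lambda)(q_1-a)\ge0,\qquad(p-\lambda)(q_1-b)\ge0 .
\]
If $p>\lambda$, then $q_1\ge b>\mu$ and $\sum_{j\ge2}q_j\ge M-\mu$. If $p<\lambda$, then
$q_1\le a<\mu$ and $\sum_{j\ge2}q_j\le M-\mu$. Both cases contradict $\sum_iq_i=M$. If
$p=\lambda$, then $q_1=\mu$, which does not maximize $\lambda q-C_1(q)$. This is again a
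contradiction.
\end{proof}

\section{Proof of Theorem~\ref{th:unique}}\label{app:unique}

Under the assumptions of the theorem, every clearing price is positive and equates supply
and demand. If $\min_im_i\ge\hat p$, then $\pi_i(p,q)<\pi_i(p,0)$ for all $q>0$ and
$p\le\hat p$. In equilibrium nothing is sold, the price is $\hat p$ and all bids are zero,
so the theorem holds.

Assume from now on that $\min_im_i<\hat p$. Then every equilibrium price is below
$\hat p$. Otherwise all bids would be zero, and a firm with $m_i<\hat p$ would gain by
selling a small quantity at a price in $(m_i,\hat p)$. The function $\varphi=1/D$ is
convex and strictly increasing on $(0,\hat p)$, so $g:=-D'=\varphi'/\varphi^2$ is positive
there.

\medskip
\emph{Step 1: first-order conditions.}
Let $\bS$ be an equilibrium with price $p$ and quantities $q_i$, and let $k\ge0$. We claim
that
\begin{align}
\sum_{j\ne i}\big(S_j(p+t)-S_j(p)\big)\le kt\ \text{ for all small }t>0
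&\implies q_i\le s_i(p,g(p)+k),\label{eq:U}\\
\sum_{j\ne i}\big(S_j(p)-S_j(p-t)\big)\ge kt\ \text{ for all small }t>0
&\implies q_i\ge s_i(p,g(p)+k).\label{eq:L}
\end{align}
In \eqref{eq:U} we may assume that $q_i>0$. The point $(p+t,\,q_i+D(p+t)-D(p)-kt)$ then
lies in $\Omega_i(S_{-i})$ for small $t>0$. The right derivative of $\pi_i$ along this
path at $t=0$ is $q_i-(g(p)+k)(p-G_i^-(q_i))$. It is non-positive by
Proposition~\ref{pr:reduction}(b), and \eqref{eq:below} applies. For \eqref{eq:L}, use the
path $(p-t,\,q_i+D(p-t)-D(p)+kt)$. The derivative is now
$-q_i+(g(p)+k)(p-G_i^+(q_i))$, and \eqref{eq:above} applies.

The hypothesis of \eqref{eq:U} always holds for $k=\bar K-K_i$, and that of \eqref{eq:L}
for $k=0$. By Lemma~\ref{le:s}, it follows that $q_i>0$ if and only if $p>m_i$. By
Proposition~\ref{pr:reduction}(a), the hypothesis of \eqref{eq:L} then holds for every
$k\le\sum_{j\ne i:\,m_j<p}K_j$. If $\bS$ is prudent, the hypothesis of \eqref{eq:U} also
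holds for $k=\sum_{j\ne i:\,m_j\le p}K_j$.

\medskip
\emph{Step 2: comparison of market shares.}
Consider two equilibria with prices $p<p'$ and quantities $q_i$ and $q_i'$. We show that
there are no $k_1,\dots,k_n\ge0$ with
\begin{equation}\label{eq:compare}
q_i\le s_i(p,g(p)+k_i)\quad\text{and}\quad q_i'\ge s_i(p',g(p')+k_i)
\qquad\text{for all }i.
\end{equation}
Suppose that there are. The shares $\sigma_i=q_i/D(p)$ add up to one, and so do the shares
$\sigma_i'=q_i'/D(p')$. Hence some $i$ has $\sigma_i>0$ and $\sigma_i'\le\sigma_i\le1$.
For this firm, $q_i'<q_i$. Let
\[
\rho=\frac{D}{g+k_i}=\frac{\varphi}{\varphi'+k_i\varphi^2}.
\]
The last denominator is non-decreasing, and convexity gives
$\varphi(p')\le\varphi(p)+\varphi'(p')(p'-p)$. Therefore $\rho(p')\le\rho(p)+p'-p$. Using
\eqref{eq:above}, \eqref{eq:strong} and \eqref{eq:below} in turn, we reach the
contradiction
\[
p'\le G_i^+(q_i')+\sigma_i'\rho(p')<G_i^-(q_i)+\sigma_i\rho(p)+p'-p\le p'.
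\]

\medskip
\emph{Step 3: conclusion.}
A prudent equilibrium exists by Theorem~\ref{th:main}. Take any one, with price $p$. If
some equilibrium had a price $p'>p$, Step~1 would give \eqref{eq:compare} with
$k_i=\sum_{j\ne i:\,m_j\le p}K_j$, against Step~2. So every prudent equilibrium has the
highest equilibrium price $\bar p$, which proves (i).

Some firm sells at $\bar p$, so $\bar p>\min_im_i$. Hence either hypothesis of (ii) gives
$\bar p>\max_im_i$. If some equilibrium had a price $p<\bar p$, Step~1 would give
\eqref{eq:compare} with $p'=\bar p$ and $k_i=\bar K-K_i$, again against Step~2. So all
equilibria have price $\bar p$. At this price, both \eqref{eq:U} and \eqref{eq:L} apply
with $k=\bar K-K_i$, which gives $q_i=s_i(\bar p,g(\bar p)+\bar K-K_i)$.
Proposition~\ref{pr:reduction}(a) then determines the bids on $[0,\bar p]$. \qed

\end{document}
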